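\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\Mc}{\boldsymbol{M}^{\mathsf{c}}}
\newcommand{\Ms}{\boldsymbol{M}^{\mathsf{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mk}{m_{\mathsf{known}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\LARGE \bf Group Testing with Rare Independent Contacts:\\
A Sharp Threshold for Universal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group testing identifies a few infected members of a large population
from collective samples. Cheraghchi, Hormati, Karbasi and Vetterli
studied a version in which agents gather the samples, a contact with
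an infected person contaminates an agent only with probability $p$,
and the decoder learns the contacts but not which of them are
contaminating. They showed that $O(k^2(\log n)/p^2)$ agents who meet
people at random suffice to identify every set of at most $k$ infected
people among $n$. The lower bound inherited from classical group
testing loses a factor $\log k$ and does not involve $p$.

We determine the number of agents up to a factor $1+o(1)$, over all
designs in which the contacts occur independently, with arbitrary
probabilities that are uniformly $o(1/\log k)$. For fixed $p$ and
$k\to\infty$ with $k\le n^\theta$, $\theta<1/2$, it is
$k^2\ln(n/k)/\Psi(p)$, where $\Psi$ is given by a variational formula,
$p\ln^2 2\le\Psi(p)\le p$ and $\Psi(1)=\ln^2 2$. Below this threshold
every such design fails with every decoder. Above it, the uniform
random design succeeds with decoding time $O(mn)$ for $m$ agents. When
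$k$ is a power of $n$, the condition $o(1/\log k)$ cannot be relaxed
to $O(1/\log k)$. For the same range of $k\le n^\theta$ we deduce a
threshold over all contact matrices: if the decoder is told which
contacts are contaminating and $1/k\le p=o(1/\log k)$, then
$(1+o(1))k^2\ln(n/k)/\ln^2 2$ agents are necessary and sufficient.
\end{abstract}

\section{Introduction}

Imagine that a health authority has to find the few infected people in
a city. It sends out agents to mingle with the population, and
afterwards tests only the agents. Each agent then acts as a pooled
test in the sense of Dorfman~\cite{Dor43}. Cheraghchi, Hormati,
Karbasi and Vetterli~\cite{CHKV09} pointed out that such a test is
less reliable than one prepared in a laboratory, since a meeting with
an infected person need not pass on the disease. The agent's log shows
whom he met, but not which meetings were contaminating. They proved
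that every small infected set can still be identified if each agent
meets each person independently with a suitable small probability.

How much can be gained by planning the meetings more carefully? The
authority could give each agent his own list of people, or assign a
different probability to every possible meeting, perhaps following the
pattern of an algebraic code. With full control over the meetings and
certain contamination, this is the classical problem of superimposed
codes~\cite{KS64}. There, algebraic codes beat random ones when the
number $k$ of infected people is a small power of the population size,
and for much larger populations the known bounds differ by a factor of
order $\log k$.

We show that a mild loss of control makes the problem exactly
solvable. If the meetings are independent and each has probability
$o(1/\log k)$, then no plan is asymptotically better than meeting
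everyone with the same probability. The factor $\log k$ disappears
from the lower bound, and the leading constant can be identified for
every fixed contamination probability.

The model of~\cite{CHKV09} has two unknowns, the infected set and the
sampling procedure. Our result also shows what remains of the
difficulty when the second unknown is revealed to the decoder. In that
case we need no assumption on how the meetings are planned.

\section{Problem Setting and Summary of the Results}
\label{sec:setting}

There are $n$ individuals and $m$ agents. The boolean $m\times n$
\emph{contact matrix} $\Mc$ records who meets whom. The \emph{sampling
matrix} $\Ms$ keeps each one of $\Mc$ independently with the
\emph{contamination probability} $p$. We write $u:=1-p$, and denote
the supports of the $j$th columns of $\Mc$ and $\Ms$ by $A_j$ and
$C_j$. An infected set $S\subseteq[n]$ produces the outcome
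$y=\bigcup_{j\in S}C_j$, which we also view as a boolean vector.

The decoder receives $\Mc$ and $y$. It \emph{succeeds} if it returns
$S$ for all sets $S$ with $|S|\le k$ simultaneously, under the one
sampling matrix that has been drawn. This is the guarantee provided by
the designs of~\cite{CHKV09}, and it is called \emph{universal}
in~\cite{CHKV11}. The decoder may use a random seed, drawn once and
independently of the matrices.

\begin{defn}
A design is \emph{$\rho$-random} if the entries of $\Mc$ are
independent and $\Pr[\Mc_{rj}=1]\le\rho$ for all $r$ and $j$.
\end{defn}

The $mn$ probabilities are otherwise arbitrary, and any of them may be
zero. In the probabilistic design of~\cite{CHKV09} they are all equal
and of order $1/k$.

Two sampling matrices \emph{conflict} if some set under the first and
a different set under the second, both of size at most $k$, produce
the same outcome. For a given contact matrix, no decoder can succeed
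on both.

\begin{example}
Let $A_1=\{1,2\}$, $A_2=\{1,3\}$ and $A_3=\{2,3\}$. Two possible
sampling matrices are
\[
\begin{pmatrix}1&0&0\\0&0&1\\0&1&0\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix}.
\]
Each of them separates all infected sets. Yet they conflict, because
the outcome $\{1\}$ points to person~$1$ under the first and to
person~$2$ under the second. Thus a lower bound that looks at one
sampling matrix at a time can miss an obstruction.
\end{example}

\vspace{2mm}
Throughout the paper $n\to\infty$, and we assume that
\begin{equation}\label{eq:range}
k\to\infty,\qquad k\le n^{\theta}\ \text{ for a fixed }\theta<1/2 .
\end{equation}
We put $L:=\ln(n/k)$, so that $L\ge\frac12\ln n\ge\ln k$. The
abbreviation w.h.p.\ means ``with probability $1-o(1)$''. The
probability $p\in(0,1]$ is fixed, and implied constants may depend on
it, except in Sections~\ref{sec:expl} and~\ref{sec:known}.

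In Section~\ref{sec:cost} we define a constant $\Psi=\Psi(p)$ between
$p\ln^2 2$ and $p$. Our main result is that
\[
m^*:=\frac{k^2\ln(n/k)}{\Psi(p)}
\]
is a sharp threshold for $\rho$-random designs with $\rho\ln k\to0$.
With $(1+\eps)m^*$ agents, the uniform design of a suitable density
$\nu/k$ succeeds w.h.p.\ (Theorem~\ref{thm:upper}). With $(1-\eps)m^*$
agents, every design in the class fails w.h.p., whatever the decoder
(Theorem~\ref{thm:lower}). So within this class the factor $1/p^2$
of~\cite{CHKV09} improves to $1/p$, the factor $k^2\log n$ does not
improve at all, and the best constant is known.

Section~\ref{sec:expl} shows by an explicit design that
$\rho\ln k=O(1)$ is not enough for the lower bound when
$k=n^{\Omega(1)}$. Section~\ref{sec:known} treats arbitrary contact
matrices with a decoder that knows $\Ms$. For $1/k\le p=o(1/\ln k)$
the optimal number of agents is then $(1+o(1))k^2L/\ln^2 2$, with no
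dependence on $p$ (Theorem~\ref{thm:known}).

Let us compare this with earlier work. Atia and Saligrama~\cite{AS12}
gave a worst-case upper bound of the same order as~\cite{CHKV09}. The
lower bound quoted in~\cite{CHKV09,CHKV11} is the classical
$\Omega(k^2\log n/\log k)$ of~\cite{DR82,Rus94,Fur96}, and we know of
no published bound of larger order for our class of designs, even for
$p=1$. For $p=1$ the constant $1/\ln^2 2$ is that of the random coding
bound for superimposed codes~\cite{DRR89,DVPS14}, and our contribution
is the converse. The closest result in that direction is due to
Hunter, Milojevi\'c, Sudakov and Tomon~\cite{HMST24}: among $k+1$
independent samples from any distribution on subsets of $[m]$, the
first is covered by the others with probability at least $2^{-m/k-2}$.
This makes the expected number of covers among $n$ samples large when
$m$ is a small multiple of $k^2L$, but it does not show that a cover
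is likely to exist.

Much more is known when only one random infected set has to be found,
which takes on the order of $k\log n$ tests. There are sharp
thresholds without noise~\cite{CGHL21} and with noisy
outcomes~\cite{CS24}. In the present noise model, Arpino, Grometto and
Bandeira~\cite{AGB21} obtained the scaling $1/p$ for a Bernoulli
design. These results do not address universal recovery. We credit the
tools that we borrow where they are used.

\vspace{2mm}
{\it Remark:} We do not close the $\log k$ gap for deterministic
superimposed codes, which is the case $\rho=p=1$.

\section{The Cost of Confusion}\label{sec:cost}

We first look at a single agent. For $\nu>0$, let $P_\nu$ be the law
of the pair $(Z,Y)$, where $Z$ is Poisson with mean $\nu$ and $Y$ is
the OR of $Z$ independent Bernoulli($p$) bits. Here $Z$ models the
number of members of a set $S$ that the agent meets, and $Y$ tells
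whether they contaminate him. For a law $Q$ of such a pair, let $Q^+$
be the law of $(Z,1)$. We write $D$ for relative entropy in nats.

\begin{defn}
For laws $Q_0,Q_1$ on $\{0,1,2,\dots\}\times\{0,1\}$, put
$Q^*:=uQ_0+pQ_1^+$. The \emph{cost} of $(Q_0,Q_1)$ at $\nu$ is the
larger of
\begin{equation}\label{eq:cost}
uD(Q_0\|P_\nu)+pD(Q_1\|P_\nu)\quad\text{and}\quad D(Q^*\|P_\nu).
\end{equation}
Let $\phi(\nu)$ be the infimum of the cost over all pairs, and
\[
\Psi(p):=\sup_{\nu>0}\ \nu\,\phi(\nu).
\]
When $p=1$, everything involving $Q_0$ is omitted.
\end{defn}

To interpret this, consider the agents who also meet an individual
$i\notin S$. The two terms in~\eqref{eq:cost} measure how unlikely it
is, per agent, that they show the statistics $Q^*$ when $i$ is
infected and when $i$ is healthy. At density $\nu/k$ there are about
$m\nu/k$ such agents, and there are about $e^{kL}$ choices of $S$.
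This suggests that confusion sets in at $m\nu\phi(\nu)=k^2L$.

\begin{lemma}\label{lem:psi}
We have $p\ln^2 2\le\Psi(p)\le p$. Moreover $\Psi(1)=\ln^2 2$, and the
supremum is then attained at $\nu=\ln2$.
\end{lemma}

\begin{proof}
Since $P_\nu(0,1)=0$, a finite cost forces $Z\ge1$ under $Q_1$. Hence
$\phi(\nu)\ge-p\ln(1-e^{-\nu})$. For $p=1$ equality holds, by taking
$Q_1=P_\nu(\cdot\,|\,Z\ge1)$. The function $-\nu\ln(1-e^{-\nu})$ has
its maximum $\ln^2 2$ at $\nu=\ln2$.

For the upper bound take $Q_0=P_\nu$ and
$Q_1(z,y)=P_\nu(z\,|\,Y=1)P_\nu(y\,|\,z)$, so that
$Q_1^+=P_\nu(\cdot\,|\,Y=1)$. Bounding relative entropy by the
$\chi^2$-divergence gives
\begin{align*}
D(Q_1\|P_\nu)&\le\frac{e^{p^2\nu}-1}{(e^{p\nu}-1)^2}
 \le\frac{p}{e^{p\nu}-1}\le\frac1\nu,\\
D(Q^*\|P_\nu)&\le\frac{p^2}{e^{p\nu}-1}\le\frac p\nu .
\end{align*}
Thus $\phi(\nu)\le p/\nu$.
\end{proof}

\begin{lemma}\label{lem:tilt}
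For every compact interval $I\subset(0,\infty)$ and $\eta>0$ there is
a $K\ge1$ with the following property. For each $\sigma\in I$, some
pair has cost at most $(1+\eta)\Psi/\sigma$ at $\sigma$ and satisfies
$Q_0,Q_1,Q^*\le KP_\sigma$ pointwise.
\end{lemma}

\begin{proof}
Fix $\sigma_0\in I$ and a pair of cost less than
$(1+\eta)\Psi/\sigma_0$. Condition $Q_0$ and $Q_1$ on $Z\le z$. As
$z\to\infty$, all three laws converge pointwise and are eventually at
most twice their limits. Writing $D(Q\|P)=\sum P\,g(Q/P)$ with
$g(t)=t\ln t-t+1$, we see by dominated convergence that the cost
converges. So we may take the pair to be finitely supported. The
support of $P_\sigma$ does not depend on $\sigma$, and therefore this
pair works, with a single $K$, in a neighborhood of $\sigma_0$.
Finitely many such neighborhoods cover $I$.
\end{proof}

\section{Probabilistic Design}\label{sec:prob}

Fix $\eps>0$ and any $\nu$ with $(1+\eps)\nu\phi(\nu)>\Psi$. Let
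$m=\lceil(1+\eps)m^*\rceil$, and let each entry of $\Mc$ be one
independently with probability $\nu/k$. The expected column weight is
$w:=m\nu/k=\Theta(kL)$. By the choice of $\nu$, we can fix $a$ with
\begin{equation}\label{eq:a}
\lim kL/w<a<\phi(\nu).
\end{equation}
Consider the two sets of laws
\begin{align*}
\cK_0&:=\{Q: D(Q\|P_\nu)\le a\},\\
\cK_1&:=\{Q^*: uD(Q_0\|P_\nu)+pD(Q_1\|P_\nu)\le a\}.
\end{align*}
They are disjoint because $a<\phi(\nu)$. They are convex and compact
in $\ell^1$, since the sublevel sets of relative entropy are. By the
separation theorem there is a bounded function $h(z,y)$ whose mean
$Q(h)$ is at most $-2$ on $\cK_0$ and at least $2$ on $\cK_1$. Compact
sets have uniformly small tails, so we can make $h$ finitely supported
at the price of replacing $\pm2$ by $\pm1$. Thus $h$ is a finite table
that does not depend on $n$.

\subsection{Decoding}

The decoder draws the contact and sampling columns of $k$ dummy
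individuals, once and for all, and adds them to the population. It
then takes three steps.
\begin{enumerate}
\item From the number of zeros in $y$ it computes an upper estimate
$\hat s\le k$ of $|S|$. It declares the first $k-\hat s$ dummies
infected and updates $y$ accordingly.
\item It runs the distance decoder of~\cite{CHKV09} to get
\[
\hat S:=\{j:|A_j\setminus y|\le(1-p/2)e^{-p\nu}w\}.
\]
\item It declares $i$ infected if the average of $h(\hat Z_{ri},y_r)$
over $r\in A_i$ is positive, where $\hat Z_{ri}$ is the number of
members of $\hat S\setminus\{i\}$ met by agent $r$.
\end{enumerate}
All of this takes time $O(mn)$.

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:range}, and fix $p\in(0,1]$, $\eps>0$ and $\nu$ with
$(1+\eps)\nu\phi(\nu)>\Psi(p)$. The design of density $\nu/k$ with
$\lceil(1+\eps)m^*\rceil$ agents succeeds w.h.p.\ with the decoder
above.
\end{theorem}

\begin{proof}
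The enlarged population has $e^{(1+o(1))kL}$ subsets of size at most
$k$.

\emph{Step 1.} For a fixed $S$, the fraction of zeros in $y$ is within
$k^{-1/3}$ of $(1-p\nu/k)^{|S|}$, except with probability
$2\exp(-2mk^{-2/3})$. W.h.p.\ this holds for all $S$. Let $\hat s$ be
the largest size up to $k$ that is consistent with this estimate. Then
$|S|\le\hat s\le|S|+o(k)$. After padding we may therefore assume that
$k-o(k)\le|S|\le k$.

\emph{Step 2.} Fix such an $S$ and a set $J$ of size
$s=\lceil\sqrt k\rceil$ that lies either inside or outside $S$. Let
$\Sigma:=\sum_{j\in J}|A_j\setminus y|$. Its mean is
$(u+o(1))e^{-p\nu}sw$ in the first case and $(1+o(1))e^{-p\nu}sw$ in
the second. It is a sum of $m$ independent nonnegative terms, each
bounded by a binomial variable with parameters $s$ and $\nu/k$. Hence
$\ln\E e^{\gamma(\Sigma-\E\Sigma)}=O(\gamma^2sw)$ for $|\gamma|\le1$.
If $\hat S$ misclassifies all of $J$, then $\Sigma$ deviates from its
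mean by $\Omega(sw)$, which has probability $e^{-\Omega(k^{3/2}L)}$. A
union bound over $S$ and $J$ shows that w.h.p.\
$|\hat S\triangle S|=O(\sqrt k)$ for every $S$.

\emph{Step 3.} By Chernoff bounds, w.h.p.\ $|A_i|=(1+o(1))w$,
$|C_i|=(p+o(1))w$ and $|A_i\cap A_j|=O(L)$ for all $i\ne j$. Replacing
$\hat S$ by $S$ then affects $O(\sqrt kL)=o(w)$ rows of $A_i$, and so
changes each average by $o(1)$.

Fix $S$ and $i$, and condition on $A_i$ and $C_i$ of the above sizes.
For $r\in A_i$, let $Z_r$ be the number of contacts with
$S\setminus\{i\}$, and let $Y_r$ tell whether one of them is
contaminating. These pairs are independent. With
$s:=|S\setminus\{i\}|$ and $z\le s$, we have
\[
\Pr[Z_r=z]\le\frac{\nu^z}{z!}\Big(1-\frac\nu k\Big)^{s}
\prod_{0\le l<z}\frac{1-l/k}{1-\nu/k}.
\]
Only the factors with $l<\nu$ exceed one, so the law of each pair is
at most $(1+o(1))P_\nu$ pointwise. At the price of a factor $e^{o(w)}$
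in probabilities, we may take the law to be $P_\nu$.

We use an argument of Csisz\'ar~\cite{Csi84}. For any event
$\mathcal E$, the quantity $-\ln\Pr[\mathcal E]$ is the relative
entropy of the joint law conditioned on $\mathcal E$. By independence,
it is at least the sum of the relative entropies of the conditioned
marginals.

If $i\notin S$, an error requires the event that the empirical law
$\hat Q$ of the pairs has $\hat Q(h)\ge-1/2$. The average of the
conditioned marginals satisfies the same inequality, so it lies
outside $\cK_0$. By convexity of $D$, the event has probability at
most $e^{-a|A_i|}$.

If $i\in S$, let $\hat Q_1$ and $\hat Q_0$ be the empirical laws on
$C_i$ and on $A_i\setminus C_i$. An error requires
$(u\hat Q_0+p\hat Q_1^+)(h)\le1/2$. Let $Q_1$ and $Q_0$ be the
averages of the conditioned marginals over these two sets of rows.
Then $Q^*\notin\cK_1$, and the event has probability at most
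$e^{-(a-o(1))w}$.

By~\eqref{eq:a}, a union bound over the $e^{(1+o(1))kL}$ pairs $(S,i)$
completes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we fix $\eps\in(0,1)$ and consider an arbitrary
$\rho$-random design with $\rho\ln k\to0$ and $m\le(1-\eps)m^*$. In
particular $m\le n$ for large $n$. We shall construct one contact
matrix and two sampling matrices, each with the correct distribution,
that conflict with probability bounded away from zero.

The plan is to pick an individual $i$ and to plant a set $S$ such that
$S\cup\{i\}$ under the first sampling matrix looks almost like $S$
under the second. If the members of $S$ share this task evenly, the
planting is nearly undetectable, and it can be undone by changing few
rows. The rows that still differ are then made positive by infecting a
few more people. We prepare this last step first.

\subsection{Choosing the individual}

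Write $\Pr[\Mc_{rj}=1]=1-e^{-q_{rj}}$. After doubling $\rho$, we may
assume that $q_{rj}\le\rho$. We generate the entry $(r,j)$ from a
random \emph{word}, whose length is Poisson with mean $q_{rj}$ and
whose letters are independent Bernoulli($p$) bits. The contact entry
is one if the word is nonempty, and the sampling entry is then its
first letter. In particular, $\Mc$ depends only on the lengths.

Put $\nu_r:=(k/n)\sum_jq_{rj}$, and call row $r$ \emph{light} if
$\nu_r<k^{-1/2}$. Every other row has $\sum_jq_{rj}\ge n^{1/4}$. By a
Chernoff bound for a random partition, we can fix $[n]=V\cup V'$ so
that each part has a fraction $1/2+o(1)$ of the individuals, and of
the sum $\sum_jq_{rj}$ in every row that is not light.

Choose $i$ uniformly from $V'$, independently of the matrices, and let
$U$ be the set of rows in $A_i$ that are not light. Such a row belongs
to $A_i$ with probability at most $(1+o(1))\nu_r/k$. Hence
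$\E\sum_{r\in U}1/\nu_r\le(1+o(1))m/k$. By Markov's inequality,
\begin{equation}\label{eq:W}
\Psi\sum_{r\in U}\frac1{\nu_r}\le(1-\eps/2)\,kL
\end{equation}
holds with probability at least $\eps/2-o(1)$.

The next lemma is the only place where we need $\rho\ln k\to0$ rather
than just $\rho\to0$. The last part of its proof adapts the counting
of ``own subsets'' in~\cite{Fur96}.

\begin{lemma}\label{lem:cover}
For every $\delta>0$ there is a $\zeta>0$ such that, outside an event
of probability $o(1)$, inequality~\eqref{eq:W} implies the following.
Every $X\subseteq A_i$ with $|X\cap U|\le\zeta kL$ is covered by at
most $\delta k$ of the sets $C_j$, $j\in V'\setminus\{i\}$.
\end{lemma}

\begin{proof}
Condition on $i$ and $A_i$ satisfying~\eqref{eq:W}. Fix $X\subseteq U$
with $|X|=\xi kL$, where $\zeta/\ln k\le\xi\le\zeta$. By
Cauchy--Schwarz, $\sum_{r\in X}\nu_r\ge\Psi\xi^2kL$. Call
$\Pr[\Ms_{rj}=1]\le\rho$ the \emph{mass} of an entry. The total mass
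in $X\times(V'\setminus\{i\})$ is at least
\[
\frac{pn}{3k}\sum_{r\in X}\nu_r\ge4cn\xi^2L,\qquad c:=p\Psi/12 .
\]
Let $\beta:=\max\{\rho,\xi^{3/2}\}$ and
$t:=\lfloor c\xi^2L/\beta\rfloor$. We have
$\xi^2L/\rho\ge\zeta^2/(\rho\ln k)$ and
$\sqrt\xi L\ge\sqrt{\zeta L}$, so $t\to\infty$ uniformly in $\xi$.

In each column, greedily form disjoint blocks of entries in the rows
$X$, each of mass between $\beta$ and $2\beta$, and bundle them in
groups of $t$ blocks. A group has mass at most $2\beta t$, and less
than $2\beta t$ is left over in each column. So we get at least $n$
groups. Independently for each group, all of its blocks contain a one
of $\Ms$ with probability at least
\[
(\beta/2)^t\ge\exp\big(-c\sqrt\xi L\ln(2\xi^{-3/2})\big)\ge e^{-L/2},
\]
if $\zeta$ is small. Therefore some $j\in V'\setminus\{i\}$ has
$|C_j\cap X|\ge t$, except with probability
$\exp(-ne^{-L/2})\le\exp(-kn^{1/4})$. There are at most $(m+1)^{kL}$
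choices of $X$, so w.h.p.\ this holds for all of them.

Now take $X$ as in the statement, and cover $X\cap U$ greedily.
Halving the number of uncovered rows from $\xi kL$ takes
$O(1+k\rho/\xi+k\sqrt\xi)$ columns. Summing over dyadic values of
$\xi$, we are left with at most $\zeta kL/\ln k$ rows after using
\[
O\big(\ln\ln k+k\rho(\ln k)/\zeta+k\sqrt\zeta\big)
=O(k\sqrt\zeta)+o(k)
\]
columns. The expected number of light rows in $A_i$ is at most
$3mk^{-3/2}=O(\sqrt kL)$. So w.h.p.\ at most $2\zeta kL/\ln k$ rows of
$X$ remain in all.

To cover these, let $t_0:=\max\{1,\lfloor L/(6\ln k)\rfloor\}$, so
that $t_0\ge L/(12\ln k)$. The number of sets of at most $t_0$ rows is
$m+1\le n^{2\theta+o(1)}$ if $t_0=1$. Otherwise it is at most
$(em^*/t_0)^{t_0}\le k^{3t_0}\le\sqrt n$. In both cases it is at most
$n^{1-2\gamma}$ for some $\gamma=\gamma(\theta)>0$. Call such a set
\emph{rare} if it lies in at most $n^\gamma$ of the sets $A_j$,
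$j\in V'$. At most $n^{1-\gamma}$ of these $A_j$ contain a rare set,
so w.h.p.\ $A_i$ contains none.

Given $\Mc$ and $i$, a set that is not rare lies in no $C_j$,
$j\in V'\setminus\{i\}$, with probability at most
$(1-p^{t_0})^{n^\gamma-1}$, and $p^{t_0}=n^{-o(1)}$. So w.h.p.\ any
$t_0$ or fewer rows of $A_i$ lie in a single such $C_j$. The remaining
rows of $X$ then need at most $24\zeta k+1$ further columns. Taking
$\zeta$ small proves the lemma.
\end{proof}

Take $\zeta$ for $\delta=\eps/7$. From now on we condition on $i$, on
$A_i$, and on the columns in $V'\setminus\{i\}$, and we assume
that~\eqref{eq:W} and the conclusion of Lemma~\ref{lem:cover} hold.
This has probability at least $\eps/2-o(1)$. What remains random are
the words in the columns $V$ and the bits $H_r:=\Ms_{ri}$ for
$r\in A_i$. They are all independent.

\subsection{Sharing the load}

The planted set $S$ will contain each $j\in V$ independently with some
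probability $\pi_j$. Equal probabilities will not do, since the design
may give some columns much more overlap with $A_i$ than others. For
$r\in U$ and $j\in V$, define
\[
\lambda_r:=\sum_{j\in V}q_{rj}\pi_j,\qquad
\ell_j:=\Psi\sum_{r\in U}\frac{q_{rj}}{\lambda_r^2}.
\]
The \emph{load} $\ell_j$ will bound the share of column $j$ in the
cost of planting. The choice of a column supplies about $L$ nats, and
we want the loads to stay within this amount.

\begin{lemma}\label{lem:load}
There are $b=e^{-L+O(\sqrt L)}$ and $\pi\in[0,b]^V$ such that
\begin{gather}
\sum_j\pi_j\le(1-\eps/5)k,\qquad
\Psi\sum_{r\in U}\frac1{\lambda_r}\le2kL,\label{eq:size}\\
\sum_j\pi_j(\ell_j-L)_+\le4k\sqrt L.\label{eq:excess}
\end{gather}
\end{lemma}

\begin{proof}
Let $F_s$ be the minimum over $[0,2^sk/n]^V$ of the convex function
\[
F(\pi):=\Psi\sum_{r\in U}\frac1{\lambda_r}+L\sum_j\pi_j .
\]
The constant vector $2k/n$ has $\lambda_r=(1+o(1))\nu_r$,
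so~\eqref{eq:W} gives $F_1\le(2-\eps/2+o(1))kL$. The sequence $F_s$ is
nonnegative and nonincreasing. Hence $F_{s-1}-F_s\le2k\sqrt L$ for
some $2\le s\le\lceil\sqrt L\rceil+1$. Put $b:=2^sk/n$, and let $\pi$
and $\pi'$ attain $F_s$ and $F_{s-1}$.

At $\pi$ we have $\partial_jF=L-\ell_j$. So $\ell_j>L$ forces
$\pi_j=b$, and $\ell_j<L$ forces $\pi_j=0$. As $0\le\pi'_j\le b/2$,
convexity gives
\begin{align*}
F_{s-1}-F_s&\ge\sum_j(\ell_j-L)(\pi_j-\pi_j')\\
&\ge\frac12\sum_j\pi_j(\ell_j-L)_+ ,
\end{align*}
which proves~\eqref{eq:excess}. Also
$L\sum_j\pi_j\le\sum_j\pi_j\ell_j=\Psi\sum_r1/\lambda_r$. Therefore
both $2L\sum_j\pi_j$ and $\Psi\sum_r1/\lambda_r$ are at most
$F_s\le F_1$, which proves~\eqref{eq:size}.
\end{proof}

\subsection{Planting}

Let $B$ be a large constant and $\eta\in(0,1)$ a small one, both to be
chosen later. We plant only in the rows
\[
U_0:=\{r\in U:1/B\le\lambda_r\le B\}.
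\]
By~\eqref{eq:size}, $|U_0|\le2BkL/\Psi$. For $r\in U_0$, let
$\omega_r$ consist of $H_r$ and the words of row $r$ in the columns
$V$. Let $\PP$ be the true law of $\omega=(\omega_r)_{r\in U_0}$.

Draw $S$ with the probabilities $\pi_j$ of Lemma~\ref{lem:load}, and
write $\sigma_r(T):=\sum_{j\in T}q_{rj}$. Then $\sigma_r(S)$ has mean
$\lambda_r$ and variance at most $\rho B$. Call $r\in U_0$
\emph{regular} if $|\sigma_r(S)-\lambda_r|\le\rho^{1/3}$. Each row
fails to be regular with probability at most $B\rho^{1/3}=o(1)$.

Given $S$, let $Z_r$ be the total length of the words of row $r$ in
the columns $S$, and let $Y_r$ be the OR of all their letters. Under
$\PP$ this pair has exactly the law $P_\sigma$, where
$\sigma=\sigma_r(S)$, and is independent of $H_r$. For a regular row,
take the pair $(Q_0,Q_1)$ that Lemma~\ref{lem:tilt} provides for
$\sigma$, with $I=[1/(2B),2B]$. Define two densities with respect to
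the true law of $\omega_r$ by
\[
f^{(1)}_{S,r}:=\frac{Q_{H_r}(Z_r,Y_r)}{P_\sigma(Z_r,Y_r)},\qquad
f^{(2)}_{S,r}:=\frac{Q^*(Z_r,Y_r)}{P_\sigma(Z_r,Y_r)}.
\]
Both are at most $K$, and neither changes the law of $H_r$. Their
relative entropies are the two terms in~\eqref{eq:cost}. For the other
rows of $U_0$, both densities are $1$.

In a regular row, $(Z_r,Y_r\vee H_r)$ under the first density and
$(Z_r,Y_r)$ under the second both have the law $Q^*$. Given this pair,
the lengths have in both cases their true conditional law given $Z_r$.
So, given $S$ and independently across rows, we can draw
$\tilde\omega^{(1)}$ and $\tilde\omega^{(2)}$ from the two densities
so that they have the same lengths and
\begin{equation}\label{eq:match}
Y_r^{(1)}\vee H_r^{(1)}=Y_r^{(2)}\quad\text{in every regular row.}
\end{equation}

To show that the planting is hard to detect, we need to know that a
part of $S$ reveals at most its share of the relative entropy. The
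following is a marked version of Yu's thinning lemma~\cite{Yu09}.

\begin{lemma}\label{lem:thin}
Take a homogeneous Poisson process on $[0,1]$ with independent
Bernoulli($p$) marks. Change its law by a bounded density that depends
only on the number of points with each mark. Let $g(\alpha)$ be the
relative entropy of the new law to the old one, restricted to a set of
measure $\alpha$. Then $g(\alpha)\le\alpha g(1)$.
\end{lemma}

\begin{proof}
By symmetry $g$ depends only on the measure of the set, and it is
nondecreasing. Cut $[0,1]$ into $d$ equal pieces. Their contents are
i.i.d.\ under the old law and exchangeable under the new one. By the
chain rule, $g((s+1)/d)-g(s/d)$ is the conditional relative entropy of
one piece given $s$ others. By convexity it is nondecreasing in $s$.
This gives the claim for rational $\alpha$, and monotonicity gives the
rest.
\end{proof}

The next statement is a soft covering lemma in the sense of
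Wyner~\cite{Wyn75}. Its first step, by Jensen's inequality, is as in
Hou and Kramer~\cite{HK13}.

\begin{lemma}\label{lem:soft}
For large $n$ and $v=1,2$, the law of $\tilde\omega^{(v)}$, averaged
over $S$, has relative entropy at most $3\eta kL$ with respect to
$\PP$.
\end{lemma}

\begin{proof}
We drop the index $v$, and denote the relative entropy by $\Delta$.
Let $f_S:=\prod_rf_{S,r}$. For $T\subseteq S$, let
$f_S^T=\prod_rf_{S,r}^T$ be its conditional expectation under $\PP$
given the bits $H_r$ and the words in the columns $T$. All densities
below are evaluated at $\tilde\omega$.

Let $S'$ be an independent copy of $S$. Given $S$, the columns outside
$S$ have their true law and are independent of the rest. Applying
Jensen's inequality to these columns gives
\[
\Delta=\E\ln\E_{S'}f_{S'}\le\E\ln\E_{S'}f_{S'}^{S\cap S'}.
\]
Split the inner expectation according to $T=S\cap S'$. Given $S$, each
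$T$ has probability at most $b^{|T|}$. The average of $f_{S'}^T$ on
that event is a density $g_{S,T}$ that depends only on the bits $H_r$
and the columns $T$. Hence
\[
\E_{S'}f_{S'}^{S\cap S'}\le\Gamma\sum_{T\subseteq S}
\frac{g_{S,T}}{f_S^T},\qquad
\Gamma:=\max_{T\subseteq S}b^{|T|}f_S^T .
\]
Given $S$, each ratio has mean at most $1$. By Jensen's inequality
again,
\begin{equation}\label{eq:Gamma}
\Delta\le\E\ln\Gamma+k\ln2 .
\end{equation}

Fix $S$ and $T$. In a regular row, realize the words in the columns
$S$ as the marks in consecutive intervals of lengths
$q_{rj}/\sigma_r(S)$. Applying Lemma~\ref{lem:thin} for each value of
$H_r$, and summing over the regular rows, we get
\begin{align*}
\E[\ln f_S^T\,|\,S]
&\le\sum_{r\text{ regular}}\frac{\sigma_r(T)}{\sigma_r(S)}\cdot
 \frac{(1+\eta)\Psi}{\sigma_r(S)}\\
&\le(1+2\eta)\sum_{j\in T}\ell_j\\
&\le(1+2\eta)L|T|+3\sum_{j\in S}(\ell_j-L)_+ .
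\end{align*}

It remains to bound $G_T:=\ln f_S^T-\E[\ln f_S^T\,|\,S]$. Given $S$,
the terms $\ln f_{S,r}^T$ are independent and at most $\ln K$. Their
second moments are at most $1+\ln^2K$, because $t\ln^2t\le1$ on
$[0,1]$. Take $\gamma:=L^{-1/2}$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\ln\E[e^{\gamma G_T}\,|\,S]\le\gamma^2(1+\ln^2K)|U_0|=O(k).
\]
Summing the exponential moments over the $2^{|S|}$ sets $T$ gives
$\E\max_TG_T=O(k/\gamma)=O(k\sqrt L)$.

Using $\ln b=-L+O(\sqrt L)$, $\E|S|\le k$ and~\eqref{eq:excess}, we
conclude that $\E\ln\Gamma\le2\eta kL+O(k\sqrt L)$. The lemma follows
from~\eqref{eq:Gamma}.
\end{proof}

\subsection{Producing a conflict}

We now restore the true distribution by changing few rows. The idea of
strengthening a crude moment estimate by concentration is due to
Frieze~\cite{Fri90}. We use concentration in the form of Marton's
inequality~\cite{Mar96}: \emph{if $P$ is a product of $d$
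distributions on countable sets and $Q$ is any distribution on the
product, then $P$ and $Q$ have a coupling in which the expected number
of differing coordinates is at most $\sqrt{d\,D(Q\|P)/2}$.}

\begin{prop}\label{prop:conflict}
For large $n$ there is a joint distribution of a contact matrix and
two sampling matrices such that each sampling matrix, together with
the contact matrix, has the law prescribed by the design, and the two
conflict with probability at least $\eps/4$.
\end{prop}

\begin{proof}
If~\eqref{eq:W} or the conclusion of Lemma~\ref{lem:cover} fails, we
let the two sampling matrices be equal. Otherwise, let $\tilde N$ be
the common array of lengths of $\tilde\omega^{(1)}$ and
$\tilde\omega^{(2)}$. By Lemma~\ref{lem:soft} and the chain rule, the
relative entropy of $\tilde N$, and the conditional relative entropy
of each $\tilde\omega^{(v)}$ given $\tilde N$, are at most $3\eta kL$.
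The reference laws are products over the rows in $U_0$.

First apply Marton's inequality conditionally on $\tilde N$, to couple
each $\tilde\omega^{(v)}$ with an array $\check\omega^{(v)}$ whose
conditional law is $\PP(\cdot\,|\,\tilde N)$. Then apply it to the
lengths, and generate an array $N$ with their true law, using only
$\tilde N$ and fresh randomness. In rows with $N_r=\tilde N_r$, put
$\omega_r^{(v)}:=\check\omega_r^{(v)}$. In the other rows, draw
$\omega_r^{(v)}$ afresh from its true law given the lengths $N_r$.

Given $\tilde N$ and $N$, each $\omega^{(v)}$ has the law
$\PP(\cdot\,|\,N)$. So both arrays have the law $\PP$, and their
lengths agree. The expected number of rows changed by the three
couplings is at most
\[
3\sqrt{|U_0|\cdot3\eta kL/2}\le3\sqrt{3B\eta/\Psi}\;kL .
\]
Draw all remaining words and bits $H_r$ from their true law,
independently of everything so far, and use them in both matrices.
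This defines the joint distribution.

Let $X$ be the set of rows in which the outcome of $S\cup\{i\}$ under
the first sampling matrix differs from that of $S$ under the second.
Then $X\subseteq A_i$. We count the rows of $X\cap U$ in three
classes.
\begin{itemize}
\item By~\eqref{eq:match}, a row of $U_0$ can lie in $X$ only if it
was changed, or is not regular, or has a planted word of length at
least two in a column of $S$. For a regular row the last event has
probability at most $K\sum_{j\in S}q_{rj}^2\le2KB\rho=o(1)$.
\item By~\eqref{eq:size}, at most $2kL/(B\Psi)$ rows have
$\lambda_r<1/B$.
\item A row with $\lambda_r>B$ is the same in both matrices and is
independent of $S$. It lies in $X$ only if no member of $S$
contaminates it. This has probability at most
$e^{-p\lambda_r/2}\le4/(p^2B\lambda_r)$. By~\eqref{eq:size}, these
probabilities sum to at most $8kL/(p^2B\Psi)$.
\end{itemize}
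Altogether,
\[
\E|X\cap U|\le\Big(\frac{10}{p^2B\Psi}
+3\sqrt{\frac{3B\eta}{\Psi}}+o(1)\Big)kL .
\]
Choose $B$ and then $\eta$ so that this is at most $\zeta kL/4$. By
Markov's and Chebyshev's inequalities, with probability at least
$3/4-o(1)$ we have $|X\cap U|\le\zeta kL$ and $|S|\le(1-\eps/6)k$.

In that case Lemma~\ref{lem:cover} gives a set
$J\subseteq V'\setminus\{i\}$ with $|J|\le\eps k/7$ whose sampling
columns cover $X$. These columns are the same in both matrices. So
$S\cup J\cup\{i\}$ under the first matrix and $S\cup J$ under the
second produce the same outcome, and both sets have size at most $k$.
The overall probability is at least
$(\eps/2-o(1))(3/4-o(1))\ge\eps/4$.
\end{proof}

Applying the proposition to several disjoint parts of the population
gives our main result.

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range}, and fix $p\in(0,1]$ and $\eps\in(0,1)$. If
$\rho\ln k\to0$, then every $\rho$-random design with
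\[
m\le(1-\eps)\,\frac{k^2\ln(n/k)}{\Psi(p)}
\]
agents succeeds with probability $o(1)$, whatever the decoder.
\end{theorem}

\begin{proof}
We may fix the seed of the decoder. Fix an integer $g$, and take $g$
disjoint parts of $\lfloor n/g\rfloor$ individuals each. For large
$n$, Proposition~\ref{prop:conflict} applies to each part, with
$\eps/2$ in place of $\eps$ and a slightly larger $\theta$. Let
$\kappa_l$ be the conditional probability of a conflict in part $l$,
given the contact columns of that part. The $\kappa_l$ are independent
and have mean at least $\eps/8$.

The decoder fails on at least one of two conflicting matrices. So,
given $\Mc$, it is correct on all sets of size at most $k$ inside part
$l$ with probability at most $1-\kappa_l/2$. Given $\Mc$, these $g$
events depend on disjoint sampling columns and are independent. The
success probability is therefore at most $(1-\eps/16)^g$, and $g$ is
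arbitrary.
\end{proof}

\section{Explicit Design}\label{sec:expl}

We now show that some restriction on $\rho$ is needed. The explicit
design of~\cite{CHKV09} adapts the Kautz--Singleton code~\cite{KS64}
to the noise by lengthening the underlying Reed--Solomon code. We keep
the code short and repeat its rows instead. Here $p$ and $\rho$ may
depend on $n$.

\begin{prop}\label{prop:KS}
Assume~\eqref{eq:range}. For all $p,\rho\in(0,1]$ there is a
$\rho$-random design, with explicitly given probabilities, that
succeeds w.h.p.\ and has
\[
m=O\Big(\frac{k^2\ln^2n}{p\rho\ln^2k}\Big).
\]
\end{prop}

\begin{proof}
Let $d:=\lceil\ln n/\ln k\rceil$, and choose a prime $s$ between $2kd$
and $4kd$. Assign to the individuals distinct polynomials of degree
less than $d$ over $\mathbb F_s$, which is possible since $s^d\ge n$.
For each point of $\mathbb F_s^2$, form a team of
$\lceil2/(p\rho)\rceil$ agents. Each of them meets, with probability
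$\rho$, each individual whose polynomial passes through that point.
Call a team positive if one of its agents is.

An individual has a one of $\Ms$ in each of his $s$ teams
independently, with probability at least $1-e^{-2}>3/4$. Except with
probability $ne^{-s/8}=o(1)$, every individual has a one in more than
$s/2$ teams. Two individuals share fewer than $d$ teams, so a healthy
individual has fewer than $kd\le s/2$ positive teams. A majority vote
therefore recovers every set of size at most $k$.
\end{proof}

If $p$ is fixed and $k=n^{\Omega(1)}$, this design has
$O(m^*/(\rho\ln k))$ agents. For $\rho=C/\ln k$ with a large constant
$C$, that is fewer than $m^*/2$. So in this range the hypothesis of
Theorem~\ref{thm:lower} cannot be weakened to $\rho\ln k=O(1)$. For
$k=n^{o(1)}$ we do not know whether it can.

\section{Known Sampling Matrix}\label{sec:known}

Finally, suppose that the contact matrix is arbitrary and that the
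decoder is given $\Ms$. Equivalently, each agent receives a list of
people, manages to meet each of them with probability $p$, and logs
his meetings, all of which are contaminating. Let $\mk$ be the least
number of agents for which some contact matrix and decoder succeed
with probability at least $1/2$. Again $p$ may depend on $n$.

\begin{theorem}\label{thm:known}
Assume~\eqref{eq:range} and $1/k\le p\le1/2$.
\begin{enumerate}
\item If $p\ln k\to0$, then $\mk=(1+o(1))k^2L/\ln^2 2$.
\item In general, $\mk=\Omega\big(k^2L/(1+p\ln k)\big)$.
\item If $k=n^{\Omega(1)}$, then $\mk=\Theta(k^2\min\{\ln n,1/p\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any contact matrix, $\Ms$ is itself a $p$-random design, which is
known to the decoder and is used with contamination probability $1$.
So Theorem~\ref{thm:lower} and Lemma~\ref{lem:psi} give the lower
bound in the first claim. This does not use $p\ge1/k$.

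For the upper bound, draw the entries of $\Mc$ independently with
density $(\ln2)/(pk)\le1$. Then $\Ms$ has density $(\ln2)/k$, and
Theorem~\ref{thm:upper} applies with contamination probability $1$ and
$\nu=\ln2$. Fixing the best $\Mc$ gives $\mk\le(1+o(1))k^2L/\ln^2 2$
for every $p\ge1/k$.

Suppose that the second claim fails. Then $\mk=\delta k^2L/(1+p\ln k)$
with $\delta\to0$ along a subsequence. Repeat each row of an optimal
contact matrix $R:=\lceil\delta^{-1/2}(1+p\ln k)\rceil$ times, and use
the probability $p'$ defined by $(1-p')^R=1-p$. The OR of the $R$
copies of a row is distributed as that row sampled with probability
$p$. So the new design also succeeds with probability at least $1/2$.
But $p'\le2p/R$, so $p'\ln k\to0$, while the design has only $o(k^2L)$
agents. This contradicts the lower bound just proved.

The third claim follows from the second, the upper bound above, and
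Proposition~\ref{prop:KS} with $\rho=1$.
\end{proof}

The lower bounds of Theorem~\ref{thm:known} hold all the more for a
decoder that sees only $\Mc$. In the range $1/k\le p=o(1/\ln k)$, the
theorem separates the two effects of unreliable contacts. The random
loss of contacts removes any advantage of structured matrices over
random ones. Any further growth in the number of agents as $p$
decreases is due to the decoder not knowing which contacts were lost.

\end{document}
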